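# Kernel Gradient Ascent Solves Robust MDPs with Every Tractable Ambiguity Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Huang (2024) solve s-rectangular robust Markov decision processes (MDPs) by gradient ascent on the transition kernel against an entropy-regularized best response. We ask whether some ambiguity set defeats this method but yields to another efficient one. Unless P = NP, none does. Fix a compact ambiguity set and let the known MDP around it vary. Either kernel gradient ascent always finds an $\epsilon$-optimal stationary policy in polynomially many steps, or finding such a policy is NP-hard for a constant $\epsilon$. For convex sets, the first case is equivalent to strong duality. For polytopes and finite sets, it holds exactly when the set is weakly s-rectangular or all differences of its elements have rank at most one. The rank-one sets include models to which dynamic programming does not apply. When costs may depend on the next state, a polytope is tractable exactly when it is s-rectangular.

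## 1. Introduction

A robust MDP asks for the policy with the smallest worst-case cost over an ambiguity set of transition kernels. The problem is NP-hard in general and tractable for s-rectangular sets (Wiesemann et al., 2013).

Chen and Huang (2024) reverse the usual order of play. The agent computes an entropy-regularized best response, which makes its optimal value smooth in the kernel, and nature maximizes that value by projected gradient ascent. We call this method *kernel gradient ascent*. It never uses a robust Bellman equation. Rectangularity enters its convergence proof only through gradient dominance, which makes stationary kernels globally worst.

For large state spaces, they parameterize the kernel linearly by a vector in a low-dimensional set $\Xi$. Parameters shared between states usually destroy rectangularity, although the algorithm remains well defined. This suggests our first question.

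> ***Q1:*** *Is there a set $\Xi$ on which kernel gradient ascent fails while some other efficient algorithm succeeds?*

Known hardness results do not decide this, because their ambiguity sets are part of the input. Grand-Clément et al. (2024) classify the sets that admit dynamic programming, but do not rule out other algorithms for the remaining sets. This leads to the second question.

> ***Q2:*** *Exactly which polytopes and finite scenario sets give tractable robust MDPs?*

**Table 1:** Results on the boundary of tractability.

| Work | Positive result | Negative result |
|---|---|---|
| Wiesemann et al. (2013) | s-rectangular sets | NP-hard when the polytope is input |
| Chen and Huang (2024) | Kernel gradient ascent for s-rectangular sets | – |
| Grand-Clément et al. (2024) | Dynamic programming for weakly s-rectangular sets | Dynamic programming fails otherwise |
| Kitamura et al. (2026) | Two sufficient conditions | NP-hard when the finite set is input |
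| **This work** | Kernel gradient ascent for every tame set | NP-hard for **each** other fixed set |

### 1.1. Our Contributions

**Dichotomy:** We call $\Xi$ *tame* if two worst-case kernels for the same policy always have equal occupancies or equal values. For tame sets, kernel gradient ascent needs polynomially many kernel updates, and their number does not depend on how many known states surround $\Xi$ (Theorem 1). For every other compact set, constant accuracy is NP-hard (Theorem 2). Hardness needs only one copy of $\Xi$, four actions and a fixed discount factor.

**Equivalent Properties:** For convex sets, tameness is equivalent to the absence of spurious stationary kernels, to strong duality, and to the optimality of stationary policies (Corollary 1).

**Explicit Classification:** A polytope or finite set is tame if and only if it is weakly s-rectangular or has rank one (Theorem 3). Thus, among polytopes, rank-one sets are the only tractable models beyond dynamic programming.

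### 1.2. Related Works

**Non-rectangular Algorithms:** Goyal and Grand-Clément (2023) treat independent factors, and Gadot et al. (2024) treat coupled rewards. Li et al. (2023) evaluate policies over general convex sets up to a non-rectangularity error. Kumar et al. (2025) use rank-one worst-case perturbations and the Sherman–Morrison formula for $L_p$ balls. Proposition 3 uses the same formula. Rank-one uncertainty is also a classical tractable case in robust control (Rantzer and Megretski, 1994).

Kitamura et al. (2026) prove subgradient dominance in the policy when the worst-case kernel is unique or a robust Q function exists. These sufficient conditions are the closest precursors of tameness.

**Hardness:** Suilen and Pérez (2026) determine the complexity of the standard rectangularity classes when the polytope is input. Our reduction forces a stationary policy to act consistently at a shared state, as in Littman (1994). The form of our result, that one natural algorithm works or the problem is NP-hard, follows Thapper and Živný (2016).

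## 2. Problem Settings

### 2.1. Robust MDPs over a Fixed Ambiguity Set

Fix a rational discount factor $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. Let $\mathcal U$ be a set of $k$ *uncertain states*, $\mathcal Z$ a disjoint set of $m$ *outcome states*, and $\mathcal I$ a finite set of base actions. An ambiguity set is a nonempty compact set $\Xi\subset(\Delta^{\mathcal Z})^{\mathcal U\times\mathcal I}$.

**Definition 1.** A *$\Xi$-MDP* has a finite state space $\mathcal S\supset\mathcal U\cup\mathcal Z$, a finite action space $\mathcal A$, costs $c(s,a)\in[0,1]$ and an initial distribution $\rho$. Transitions from states outside $\mathcal U$ are known and arbitrary. At $s\in\mathcal U$, each action is a known lottery $\lambda(\cdot|s,a)$ over base actions, and
$$p_\xi(z|s,a)=\sum_{i\in\mathcal I}\lambda(i|s,a)\,\xi(z|s,i),\qquad \xi\in\Xi .$$

This is a linear kernel parameterization. Every robust MDP takes this form after each transition is split into two steps and the discount factor is replaced by its square root. For costs $c(s,a)$, the outcomes are copies of the next states. For costs $c(s,a,s')$, the outcomes are the triples $(s,a,s')$.

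Let $\Pi$ be the set of stationary randomized policies. For $\tau\ge0$, define
$$J_{\rho,\tau}(\pi,\xi)=\mathbb E_{\pi,p_\xi}\Big[\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+\tau\ln\pi(a_t|s_t)\big)\Big],\qquad F_{\rho,\tau}(\xi)=\min_{\pi\in\Pi}J_{\rho,\tau}(\pi,\xi).$$
Write $J_\rho=J_{\rho,0}$ and $\Phi_\rho(\pi)=\max_{\xi\in\Xi}J_\rho(\pi,\xi)$. As in Chen and Huang (2024), a policy $\pi\in\Pi$ is *$\epsilon$-optimal* if $\Phi_\rho(\pi)\le\min_\Pi\Phi_\rho+\epsilon$. Gradients are taken within the affine hull of $\Xi$, and $\|\cdot\|$ is the Euclidean norm.

### 2.2. Tame Ambiguity Sets

A policy induces a rule $\sigma\in(\Delta^{\mathcal I})^{\mathcal U}$ for choosing base actions. Define the $k\times m$ matrix $\xi_\sigma(s,z)=\sum_i\sigma(i|s)\xi(z|s,i)$ and the set $K_\sigma=\{\gamma\xi_\sigma:\xi\in\Xi\}$.

Under a fixed policy, the known part of the MDP is summarized by a *context* $\theta=(b,A,g)\in\mathbb R^k\times\mathbb R^{m\times k}\times\mathbb R^m$. Here $b$ describes the first arrival in $\mathcal U$, $A$ the return from $\mathcal Z$ to $\mathcal U$, and $g$ the cost paid during that return. A context is *admissible* if $b>0$, $A\ge0$ and $A\mathbf 1\le\gamma\mathbf 1$ entrywise. It is *interior* if all these inequalities are strict.

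For $X\in K_\sigma$, let $n,y,v,w$ be the unique solutions of
$$n=b+A^\top y,\quad y=X^\top n,\qquad v=g+Aw,\quad w=Xv, \tag{1}$$
and put $f_\theta(X)=b^\top w=y^\top g$. The vectors $n$ and $y$ are the discounted visits to $\mathcal U$ and the flows from $\mathcal U$ into $\mathcal Z$. The vectors $v$ and $w$ are the values at $\mathcal Z$ and the continuation values at $\mathcal U$. Up to a constant, $J_{\rho,\tau}(\pi,\xi)$ equals $f_\theta(\gamma\xi_\sigma)$ (Lemma 1).

**Definition 2.** $\Xi$ is *tame* if, for every $\sigma$ and every interior $\theta$, any two maximizers $X,X'$ of $f_\theta$ over $K_\sigma$ satisfy $y(X)=y(X')$ or $w(X)=w(X')$.

**Proposition 1.** *$\Xi$ is tame if and only if $\operatorname{conv}\Xi$ is tame. In that case, both sets give the same function $\Phi_\rho$ in every $\Xi$-MDP.*

## 3. A Dichotomy for Kernel Gradient Ascent

### 3.1. Iteration Complexity for Tame Sets

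For convex $\Xi$, define
$$G(\pi,\xi)=\max_{\xi'\in\Xi}\langle\nabla_\xi J_{\rho,\tau}(\pi,\xi),\xi'-\xi\rangle,\qquad \rho_{\min}=\min_{s\in\mathcal U}\rho(s).$$

**Proposition 2 (Gradient dominance).** *Let $\Xi$ be convex and tame, and let $\rho_{\min}>0$. If $G(\pi,\xi)=0$, then $\xi$ maximizes $J_{\rho,\tau}(\pi,\cdot)$. If $\tau\ln|\mathcal A|\le1$ and $r:=\sqrt{2(k+m)G(\pi,\xi)}<\rho_{\min}/2$, then*
$$\max_{\xi'\in\Xi}J_{\rho,\tau}(\pi,\xi')-J_{\rho,\tau}(\pi,\xi)\le10Hr. \tag{2}$$

**Technical Novelty:** The usual proof of gradient dominance improves the kernel one state at a time, which is impossible here. Moreover, tameness concerns only global maximizers. We use it in a fixed-point argument to show that the set of achievable flows is convex. We then show that an approximately stationary kernel has nearly the value of an exactly stationary kernel in a nearby context.

The following is Algorithm 1 of Chen and Huang (2024), run on $\xi$ with a little initial mass added to $\mathcal U$.

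> **Algorithm 1** Kernel Gradient Ascent
>
> 1. **Inputs:** $\epsilon\in(0,1]$, $T$, $T'$ and $\xi_0\in\Xi$.
> 2. Set $L=1+\ln|\mathcal A|$, $\tau=\frac{\epsilon}{5HL}$, $\ell=\frac{3mH^5}{\tau}$ and $\rho'=(1-\frac{\epsilon}{5H})\rho+\frac{\epsilon}{5H}\mathrm{Unif}(\mathcal U)$.
> 3. For $t=0,\dots,T-1$:
>    - Obtain $\pi_t$ by $T'$ exact entropy-regularized natural policy gradient (NPG) steps in $p_{\xi_t}$, starting from the uniform policy with stepsize $(1-\gamma)/\tau$.
>    - Set $\xi_{t+1}=\mathrm{proj}_{\operatorname{conv}\Xi}\big(\xi_t+\ell^{-1}\nabla_\xi J_{\rho',\tau}(\pi_t,\xi_t)\big)$.
> 4. **Output:** $\pi_t$ for a $t$ minimizing $\|\xi_{t+1}-\xi_t\|$.

**Theorem 1.** *If $\Xi$ is tame, Algorithm 1 outputs an $\epsilon$-optimal policy in every $\Xi$-MDP with*
$$T=\mathcal O\big(k^5m(k+m)^2|\mathcal I|H^{11}L\,\epsilon^{-5}\big),\qquad T'=\mathcal O\big(H\ln(|\mathcal S||\mathcal A||\mathcal I|H/\epsilon)\big).$$

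The hidden constants are absolute, so one bound covers all tame sets. We have not optimized the exponents.

### 3.2. Hardness for All Other Sets

**Theorem 2.** *Suppose $\Xi$ is not tame. Then there is $\epsilon_0=\epsilon_0(\Xi,\gamma)>0$ such that finding an $\epsilon_0$-optimal policy in $\Xi$-MDPs with four actions is NP-hard. Moreover, in some $\Xi$-MDP a policy with one bit of memory has smaller worst-case cost than every stationary policy.*

*Proof Sketch.* Take two worst-case kernels that differ in both flow and value. We divert a small part of two flows through a common router. Keeping the flows apart leaves the worst-case cost unchanged. Mixing them raises the cost under one of the two kernels. We then build a router in which a stationary policy can keep the flows apart only by solving Set Splitting. Appendix E gives the full proof.

Since $\Xi$ is fixed, each policy can be evaluated to constant accuracy on a fixed finite grid. The hardness therefore lies in choosing the policy.

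Theorems 1 and 2 answer Q1. Suppose P ≠ NP and, for each fixed $\epsilon$, some polynomial-time algorithm solves all $\Xi$-MDPs. Then $\Xi$ is tame, so Algorithm 1 solves them too. The next statement needs no complexity assumption.

**Corollary 1.** *For convex $\Xi$, the following are equivalent.*

1. *$\Xi$ is tame.*
2. *In every $\Xi$-MDP with $\rho_{\min}>0$, for all $\pi$ and $\tau\ge0$, every $\xi$ with $G(\pi,\xi)=0$ maximizes $J_{\rho,\tau}(\pi,\cdot)$.*
3. *In every $\Xi$-MDP, $\min_\Pi\max_\Xi J_\rho=\max_\Xi\min_\Pi J_\rho$.*
4. *In every $\Xi$-MDP, some stationary policy is optimal among all history-dependent policies.*

## 4. Classification of Polytopes and Finite Sets

**Definition 3.** $\Xi$ is *weakly s-rectangular* if, for every $\sigma$ and $v\in\mathbb R^m$, a single $\xi\in\Xi$ maximizes all coordinates of $\xi_\sigma v$. It has *rank one* if every difference of its elements, viewed as a $k|\mathcal I|\times m$ matrix, has rank at most one.

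The first property is the weak simultaneous solvability condition of Grand-Clément et al. (2024) in our notation. A rank-one set consists of matrices $\bar\xi+u\nu^\top$ in which either $u$ or $\nu$ is fixed (Appendix G). When $\nu$ is fixed, nature shifts mass between two fixed outcome distributions, and the amounts may be coupled across states and actions in any way.

**Proposition 3.** *Let $\Xi$ be convex. The left side of (2) is at most $H\,G(\pi,\xi)$ if $\Xi$ has rank one. It is at most $H\,G(\pi,\xi)/\rho_{\min}$ if $\Xi$ is weakly s-rectangular and $\rho_{\min}>0$. For rank-one sets, Theorem 1 holds with $T=\mathcal O(km|\mathcal I|H^9L\,\epsilon^{-3})$.*

**Theorem 3.** *A polytope or finite set $\Xi$ is tame if and only if it is weakly s-rectangular or has rank one.*

For example, every set with two outcomes has rank one. This includes two states with success probabilities $q$ and $1-q$ for $q\in[0,1]$, which is not weakly s-rectangular. In contrast, suppose a single scalar parameter moves two rows at different states in nonparallel directions. This segment has neither property, so it already makes the problem NP-hard.

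Say that outcomes are *private* if each can be produced by only one pair $(s,i)$. This is the encoding of costs $c(s,a,s')$ from Section 2.1.

**Corollary 2.** *A polytope with private outcomes is tame if and only if it is s-rectangular.*

**Comparison with Existing Works:** Grand-Clément et al. (2024) show that dynamic programming fails without weak s-rectangularity. For polytopes, Theorems 1–3 strengthen this to NP-hardness, with rank-one sets as the only exception. Corollary 2 shows that, for polytopes in the cost model of Chen and Huang (2024), their rectangularity assumption cannot be weakened unless P = NP.

## 5. Conclusion

Unless P = NP, kernel gradient ascent solves every ambiguity set that is tractable in all surrounding MDPs. Among polytopes and finite sets, these are the weakly s-rectangular and rank-one sets. Our hardness result concerns stationary policies and uses the freedom in Definition 1 to choose the action lotteries. For curved sets, tameness is an exact criterion, but we do not have an explicit list of the sets that satisfy it.

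# Appendix

## A. Basic Properties

Fix $\sigma$, write $K=K_\sigma$, and define
$$h(n,v)=\max_{X\in K}n^\top Xv,\qquad N(n,v)=\arg\max_{X\in K}n^\top Xv.$$
Let $(n,y,v,w)$ and $(n',y',v',w')$ solve (1) for $X$ and $X'$. Substituting $g=v-Aw$ and $b=n'-A^\top y'$ into $y'^\top g-b^\top w$ gives
$$f_\theta(X')-f_\theta(X)=y'^\top v-n'^\top w=n'^\top(X'-X)v. \tag{3}$$
Hence $\nabla f_\theta(X)=nv^\top$. For convex $K$, a point $X$ is stationary exactly when $X\in N(n,v)$. Uniqueness in (1) also gives
$$y'=y\iff X'^\top n=y,\qquad w'=w\iff X'v=w. \tag{4}$$
In particular, the level sets of $y(\cdot)$ and $w(\cdot)$ in $\operatorname{conv}K$ are convex.

**Lemma 1.** *Given a $\Xi$-MDP, $\pi$ and $\tau$, there are $\sigma$, $\theta$ and $J_0$, independent of $\xi$, such that $J_{\rho,\tau}(\pi,\xi)=J_0+f_\theta(\gamma\xi_\sigma)$. They satisfy $b\ge\rho|_{\mathcal U}$, $\|b\|_1\le1$, $A\ge0$ and $A\mathbf 1\le\gamma\mathbf 1$. If $\tau\ln|\mathcal A|\le1$, then $\|v\|_\infty,\|w\|_\infty\le H$.*

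*Proof.* Let $\sigma(i|s)=\sum_a\pi(a|s)\lambda(i|s,a)$. Let $c_\pi(s)$ be the expected regularized cost at $s$, and let $t_0\in[0,\infty]$ be the first time in $\mathcal U$. Put
$$b(s)=\mathbb E_\rho\big[\gamma^{t_0}\mathbb 1\{s_{t_0}=s\}\big],\qquad J_0=\mathbb E_\rho\sum_{t\le t_0}\gamma^tc_\pi(s_t).$$
Define $A(z,s)$ and $g(z)$ by the same formulas with initial state $z$, in which case $t_0\ge1$. None of these depends on $\xi$. By the Markov property, the values $v$ at $\mathcal Z$ satisfy $v=g+AXv$, and $J_{\rho,\tau}=J_0+b^\top Xv$. The last claim follows from $|c_\pi|\le1$. □

Consequently, $G(\pi,\xi)=h(n,v)-n^\top Xv$ with $X=\gamma\xi_\sigma$.

**Lemma 2.** *Let $\Xi$ be tame.*

1. *For interior $\theta$, either $y(\cdot)$ or $w(\cdot)$ is constant on the set of maximizers of $f_\theta$.*
2. *For all $\bar n>0$ and $\bar v$, either $X^\top\bar n$ or $X\bar v$ is constant on $N(\bar n,\bar v)$.*

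*Proof.* If two maximizers differ in $y$, they share $w$. Any third maximizer differs in $y$ from one of them, so it shares $w$ too. This proves part 1.

For part 2, normalize $\|\bar n\|_1=1$ and take the interior context $(\bar n,\frac\gamma2\mathbf 1\bar n^\top,\bar v)$. With $\kappa=(1-\gamma^2/2)^{-1}$, equation (1) gives
$$n=\kappa\bar n,\quad y=\kappa X^\top\bar n,\quad f_\theta(X)=\kappa\bar n^\top X\bar v,\quad w=X\bar v+\tfrac{\gamma^2}{2}f_\theta(X)\mathbf 1 .$$
The set of maximizers is therefore $N(\bar n,\bar v)$, and part 1 applies. □

**Lemma 3.** *Let $0<\tau\le1/L$, and let $\pi_\xi$ be the regularized optimal policy. Then $\nabla F_{\rho,\tau}(\xi)=\nabla_\xi J_{\rho,\tau}(\pi,\xi)|_{\pi=\pi_\xi}$. Along a segment of kernels with direction $d$,*
$$|\dot J_{\rho,\tau}(\pi,\cdot)|\le\sqrt mH^2\|d\|\ \text{ for every }\pi,\qquad |\ddot F_{\rho,\tau}|\le3mH^5\|d\|^2/\tau .$$

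*Proof.* Each row of $\dot p$ has $\ell_1$ norm at most $\kappa=\sqrt m\|d\|$. The soft Bellman equations are $Q=c+\gamma pV$ and $V=-\tau\ln\sum_ae^{-Q/\tau}$, with $\|V\|_\infty\le H$. Their solution is smooth by the implicit function theorem. Differentiating gives
$$\dot V=\mathbb E_{\pi_\xi}\dot Q,\qquad \dot Q=\gamma\dot pV+\gamma p\dot V,$$
$$\ddot V=\mathbb E_{\pi_\xi}\ddot Q-\tau^{-1}\mathrm{Var}_{\pi_\xi}\dot Q,\qquad \ddot Q=2\gamma\dot p\dot V+\gamma p\ddot V.$$
The first line also describes the derivative with the policy held fixed, which proves the gradient formula. For any fixed policy it gives $\|\dot V\|_\infty,\|\dot Q\|_\infty\le\kappa H^2$. The second line then gives $\|\ddot V\|_\infty\le H(2\kappa^2H^2+\kappa^2H^4/\tau)\le3\kappa^2H^5/\tau$. □

## B. Proof of Proposition 1

Suppose one of the two sets is tame. The maximizers of $n^\top Xv$ over $\operatorname{conv}K$ form $\operatorname{conv}N(n,v)$. Hence the conclusion of Lemma 2(2) holds for both sets.

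Fix an admissible $\theta$. Let $M$ and $\widehat M$ be the sets of maximizers of $f_\theta$ over $K$ and $\operatorname{conv}K$. Any $\widehat X\in\widehat M$ is stationary, so it lies in $\operatorname{conv}N(n,v)$ for its own vectors $n>0$ and $v$. By Lemma 2(2) and (4), either $y(\cdot)$ or $w(\cdot)$ is constant on this face. Thus $f_\theta$ is constant on it.

The face meets $K$, so the two maxima agree and $M\subset\widehat M\subset\operatorname{conv}M$. By (4), a constant value of $y$ or $w$ on $M$ extends to $\operatorname{conv}M$. Together with Lemma 2(1), this shows that both sets are tame. Equality of the maxima extends to $b\ge0$ by continuity, and Lemma 1 completes the proof. □

## C. Proof of Proposition 2

In Steps 1–3, $\theta$ is interior.

**Step 1: The set $Y=\{y(X):X\in K\}$ is convex.** Fix $b$ and $A$, and let $M(g)$ be the set of maximizers of $y(X)^\top g$ over $K$. It is nonempty and compact, and it has a closed graph in $g$. It is convex by Lemma 2(1) and (4).

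Given $\bar y\in\operatorname{conv}Y$, Kakutani's theorem yields $X\in K$ with $X\in M(\bar y-y(X))$. Thus $(y'-y(X))^\top(\bar y-y(X))\le0$ for all $y'\in Y$, and hence for $y'=\bar y$. This forces $\bar y=y(X)$.

**Step 2: Stationary points at which $h(\cdot,v)$ is differentiable.** Let $X$ be stationary, and suppose $h(\cdot,v)$ is differentiable at $n$. Its gradient is then $w=Xv$. Fix $X'\in K$. By Step 1, for each $t\in[0,1]$ some kernel has flow $y+t(y'-y)$. By (1), its visit vector is $n+t(n'-n)$. Therefore
$$\big(y+t(y'-y)\big)^\top v\le h\big(n+t(n'-n),v\big),$$
with equality at $t=0$. Differentiating gives $(y'-y)^\top v\le(n'-n)^\top w$. Since $y^\top v=n^\top w$, equation (3) gives $f_\theta(X')\le f_\theta(X)$.

**Step 3: The remaining stationary points.** If $h(\cdot,v)$ is not differentiable at $n$, then $X''v$ is nonconstant over $X''\in N(n,v)$. By Lemma 2(2), $X''^\top n=y$ throughout $N(n,v)$.

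Fix $X'\in K$. A finite convex function is differentiable on a dense set, so we can choose differentiability points $n_j=n-n'/j+o(1/j)$. Choose $X_j\in N(n_j,v)$ and pass to a subsequence with $X_j\to X_*\in N(n,v)$. Optimality of $X_j$ and $X$ gives $(n_j-n)^\top(X_j-X)v\ge0$. Hence
$$n'^\top(X_*-X)v\le0. \tag{5}$$

Consider $\theta_j=(n_j-A^\top X_j^\top n_j,\ A,\ v-AX_jv)$. Its first component tends to $n-A^\top y=b$, so $\theta_j$ is eventually interior. Under $\theta_j$, the kernel $X_j$ has vectors $n_j$ and $v$, so Step 2 shows that it is a maximizer. The visit vector of $X'$ under $\theta_j$ tends to $n'$. Taking limits in (3) gives $n'^\top(X'-X_*)v\le0$. Adding (5) proves $f_\theta(X')\le f_\theta(X)$.

**Step 4: Admissible contexts.** Let $X$ be stationary under an admissible $\theta$. Choose $A_j\to A$ with $A_j>0$ and $A_j\mathbf 1<\gamma\mathbf 1$. The contexts $(n-A_j^\top y,A_j,v-A_jw)$ are eventually interior, tend to $\theta$, and keep $X$ stationary. Thus $X$ is a maximizer under each of them, and also under $\theta$. This proves the first claim.

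**Step 5: Approximate stationarity.** We use a perturbation in the style of Brøndsted and Rockafellar (1965). Let $X=\gamma\xi_\sigma$, and let $(\tilde n,\tilde v)$ minimize
$$\Gamma(\tilde n,\tilde v)=\max_{X''\in K}\tilde n^\top(X''-X)\tilde v+\tfrac12\|\tilde n-n\|^2+\tfrac12\|\tilde v-v\|^2 .$$
The first term is nonnegative and $\Gamma(n,v)=G(\pi,\xi)$. So a minimizer exists and satisfies $\|\tilde n-n\|_1+\|\tilde v-v\|_1\le r$.

By Danskin's theorem, zero is a convex combination of the active gradients. These are affine in $X''$, and the active set $N(\tilde n,\tilde v)$ is convex. Hence some $\widetilde X\in N(\tilde n,\tilde v)$ satisfies
$$(\widetilde X-X)\tilde v=n-\tilde n,\qquad(\widetilde X-X)^\top\tilde n=v-\tilde v .$$
For $\tilde w=\widetilde X\tilde v$ and $\tilde y=\widetilde X^\top\tilde n$, this gives $\|\tilde w-w\|_\infty\le r$ and $\|\tilde y-y\|_1\le r$.

Put $\tilde b=\tilde n-A^\top\tilde y$ and $\tilde g=\tilde v-A\tilde w$. Then $\|\tilde b-b\|_1\le2r$ and $\|\tilde g-g\|_\infty\le2r$. Since $2r<\rho_{\min}$, the context $\tilde\theta=(\tilde b,A,\tilde g)$ is admissible and $\|\tilde b\|_1\le2$. The kernel $\widetilde X$ is stationary under $\tilde\theta$, so it is a maximizer by Step 4. For every $X'\in K$,
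$$f_\theta(X')-f_{\tilde\theta}(X')=(b-\tilde b)^\top w'+\tilde b^\top X'(I-AX')^{-1}(g-\tilde g)\le6Hr,$$
$$f_{\tilde\theta}(\widetilde X)-f_\theta(X)=\tilde b^\top(\tilde w-w)+(\tilde b-b)^\top w\le4Hr.$$
Combining these with $f_{\tilde\theta}(X')\le f_{\tilde\theta}(\widetilde X)$ proves (2). □

## D. Proof of Theorem 1

By Proposition 1, assume $\Xi$ is convex. Its diameter is at most $R=\sqrt{2k|\mathcal I|}$. Write $F=F_{\rho',\tau}$ and $J=J_{\rho',\tau}$, and set
$$\delta=\frac{\epsilon^2}{5000H^2k^2(k+m)},\qquad T=\Big\lceil\frac{64R^2H\ell}{\delta^2}\Big\rceil,\qquad\epsilon_1=\min\Big(\frac\epsilon5,\sqrt{\frac{2H\ell}T}\Big).$$

We use two published facts about a fixed kernel. First, the NPG steps give $\|\ln\pi_t-\ln\pi_{\xi_t}\|_\infty\le2\gamma^{T'-1}H(1/\tau+\ln|\mathcal A|)$ (Cen et al., 2022; Chen and Huang, 2024, Lemma 9). Second, for $\tau\le1$, both $J$ and its kernel gradient are Lipschitz in $\ln\pi$, with constants polynomial in $|\mathcal S|$, $|\mathcal A|$ and $H$ (Chen and Huang, 2024, Lemma 6). The stated $T'$ therefore ensures
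$$J(\pi_t,\xi_t)\le F(\xi_t)+\epsilon_1,\qquad\|\nabla_\xi J(\pi_t,\xi_t)-\nabla F(\xi_t)\|\le\epsilon_1 .$$

Let $d_t=\xi_{t+1}-\xi_t$. The projection satisfies
$$\langle\nabla_\xi J(\pi_t,\xi_t),\xi-\xi_{t+1}\rangle\le\ell\langle d_t,\xi-\xi_{t+1}\rangle\quad\text{for all }\xi\in\Xi. \tag{6}$$
Taking $\xi=\xi_t$ and applying Lemma 3 gives
$$F(\xi_{t+1})-F(\xi_t)\ge\tfrac\ell2\|d_t\|^2-\epsilon_1\|d_t\|\ge\tfrac\ell4\|d_t\|^2-\epsilon_1^2/\ell .$$
Since $|F|\le H$, summing shows that the output index has $\|d_t\|\le4\sqrt{H/(\ell T)}$. By (6) and Lemma 3,
$$G(\pi_t,\xi_t)\le(\ell R+\sqrt mH^2)\|d_t\|\le8R\sqrt{H\ell/T}\le\delta .$$
Thus $r\le\epsilon/(50Hk)<\rho'_{\min}/2$. Proposition 2 gives $\max_\xi J(\pi_t,\xi)\le F(\xi_t)+2\epsilon/5$.

Finally, $|J_{\rho'}-J_\rho|\le\epsilon/5$ and $J_{\rho'}-\epsilon/5\le J\le J_{\rho'}$. Hence
$$\Phi_\rho(\pi_t)\le\min_\pi J_\rho(\pi,\xi_t)+\epsilon\le\min_\pi\Phi_\rho(\pi)+\epsilon.\qquad\square$$

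## E. Proof of Theorem 2

A two-coloring *splits* a set if the set contains both colors. Given a family of four-element sets, it is NP-hard to distinguish whether some coloring splits all of them or every coloring splits at most a fraction $0.9$. Håstad (2001) proves this for every fraction above $7/8$.

**Step 1: The router.** The router has entrances $\mathrm{in}_0,\mathrm{in}_1$ and exits $\mathrm{out}_0,\mathrm{out}_1$.

- From $\mathrm{in}_j$, the process moves to a state $(j,C)$, with $C$ uniform in the family.
- At $(j,C)$, the agent chooses an element of $C$ and moves to that element's state. Element states are shared by both entrances.
- At an element state, the agent chooses an exit.

Each passage takes three steps. Let $x_j$ be the probability of reaching $\mathrm{out}_1$ from $\mathrm{in}_j$.

If some coloring splits all sets, stationary policies attain both $(x_0,x_1)=(0,1)$ and $(1,0)$. They choose exits by color and choose an element of the required color in each set.

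If every coloring splits at most a fraction $0.9$, every stationary policy has $|x_1-x_0|\le0.9$. Indeed, $x_1-x_0$ is affine in the action distribution at each state, so its extremes occur at deterministic policies. Such a policy colors the elements by their exits, and an unsplit set contributes zero to $x_1-x_0$.

**Step 2: The MDP.** Since $\Xi$ is not tame, there are $\sigma$, an interior $\theta$, and maximizers $X_1,X_2$ that differ in both $y$ and $w$. Rescale so that $\|b\|_1=1/2$, and let $f^*$ be the maximum. Choose $z^*$ and $s^*$ such that the numbers $y_j=y(X_j)(z^*)$ and $w_j=w(X_j)(s^*)$ satisfy $y_1\ne y_2$ and $w_1\ne w_2$. Let $\bar y>0$ and $\bar w$ be their averages. Then
$$\chi:=(y_1-\bar y)(w_1-\bar w)=(y_2-\bar y)(w_2-\bar w)\ne0.$$
Set $(x_0^*,x_1^*)=(1,0)$ if $\chi>0$, and $(0,1)$ otherwise.

For a small $\mu>0$, build an MDP on $\mathcal U$, $\mathcal Z$, the router and an absorbing sink. We allow real costs for now.

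- Every action at $s\in\mathcal U$ is the lottery $\sigma(\cdot|s)$.
- The initial mass is $b(s)-\mu\bar yx_0^*\mathbb 1\{s=s^*\}$ at $s\in\mathcal U$, and $\mu\bar y/\gamma^4$ at $\mathrm{in}_0$.
- From $z\in\mathcal Z$, the process moves to $s\in\mathcal U$ with probability $\big(A(z,s)-\mu x_1^*\mathbb 1\{(z,s)=(z^*,s^*)\}\big)/\gamma$. From $z^*$, it also moves to $\mathrm{in}_1$ with probability $\mu/\gamma^5$.
- The cost at $z$ is $g(z)+\mu\bar wx_1^*\mathbb 1\{z=z^*\}$.
- The exit $\mathrm{out}_1$ costs $-\gamma\bar w$ and leads to $s^*$. The exit $\mathrm{out}_0$ leads to the sink.

All remaining probability goes to the sink, and all other costs are zero. The probabilities are valid for small $\mu$ because $\theta$ is interior.

**Step 3: The gap.** Put $\alpha_j=x_j-x_j^*$. The construction in Lemma 1 gives $J_\rho(\pi,\xi)=f_{\theta'}(\gamma\xi_\sigma)-\mu\bar y\bar wx_0$, where
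$$\theta'=\big(b+\mu\bar y\alpha_0e_{s^*},\ \ A+\mu\alpha_1e_{z^*}e_{s^*}^\top,\ \ g-\mu\bar w\alpha_1e_{z^*}\big).$$
If $x=x^*$, then $\theta'=\theta$, and the worst-case cost is exactly $J^\circ:=f^*-\mu\bar y\bar wx_0^*$.

At $X_j$, the derivatives of $f_\theta$ in $b(s^*)$, $A(z^*,s^*)$ and $g(z^*)$ are $w_j$, $y_jw_j$ and $y_j$. So the cost of any stationary policy under $X_j$ is at least
$$J^\circ+\mu(\alpha_1y_j+\alpha_0\bar y)(w_j-\bar w)-C_0\mu^2,$$
where $C_0$ depends on neither the policy nor the family of sets. The coefficient of $\mu$ equals
$$\frac{\alpha_1-\alpha_0}{2}\,\chi+\frac{\alpha_1+\alpha_0}{2}\,(y_j+\bar y)(w_j-\bar w).$$
The second term is nonnegative for at least one $j$, because $w_1-\bar w$ and $w_2-\bar w$ have opposite signs. The first term is at least $(1-|x_1-x_0|)|\chi|/2$, because $\alpha_1-\alpha_0=x_1-x_0+\operatorname{sign}\chi$. Fixing a sufficiently small $\mu$, we obtain
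$$|x_1-x_0|\le0.9\quad\Longrightarrow\quad\Phi_\rho(\pi)\ge J^\circ+\mu|\chi|/40. \tag{7}$$

**Step 4: The reduction.** Map all costs into $[0,1]$ by a fixed increasing affine map, and call the resulting gap in (7) $4\epsilon_0$. The finitely many constants in Step 2 do not depend on the family. By the simulation lemma, we can round them to rationals so that every return changes by at most $\epsilon_0$, uniformly over families, policies and kernels.

If all sets can be split, some stationary policy attains $x^*$, so every $\epsilon_0$-optimal policy has $|x_1-x_0|>0.9$. In the other case, no stationary policy does. Computing $x_0$ and $x_1$ for an $\epsilon_0$-optimal policy therefore distinguishes the two cases.

For the last claim, use a family with a single one-element set. Every stationary policy has $x_0=x_1$, so (7) applies. A policy that remembers its entrance attains $x^*$ and has worst-case cost $J^\circ$. □

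## F. Proof of Corollary 1

Proposition 2 gives $1\Rightarrow2$.

For $2\Rightarrow3$, take $\rho_{\min}>0$ and a small $\tau>0$. By Lemma 3, a maximizer $\xi^*$ of $F_{\rho,\tau}$ has $G(\pi_{\xi^*},\xi^*)=0$. Statement 2 makes $(\pi_{\xi^*},\xi^*)$ a saddle point of $J_{\rho,\tau}$. Letting $\tau\to0$ and using continuity in $\rho$ gives statement 3.

For a fixed kernel, some stationary policy is optimal. So every history-dependent policy has worst-case cost at least $\max_\Xi\min_\Pi J_\rho$, which gives $3\Rightarrow4$. Theorem 2 gives $4\Rightarrow1$. □

## G. Proof of Proposition 3

We first verify the description of rank-one sets. Fix $\bar\xi\in\Xi$ and write each nonzero $\xi-\bar\xi$ as $u\nu^\top$. Two such matrices differ by rank at most one only if their vectors $u$ are parallel or their vectors $\nu$ are parallel. As in Lemma 2(1), one of these alternatives holds for all pairs. In particular, taking convex hulls preserves rank one.

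Suppose $\Xi$ has rank one, and let $X'-X=u\nu^\top\ne0$ with $X,X'\in K$. By (1), $n'^\top=n^\top B$, where
$$B=(I-XA)(I-X'A)^{-1}=I+u\nu^\top A(I-X'A)^{-1}.$$
Thus $Bu=(\det B)u$. The determinant is positive because $XA$ and $X'A$ have spectral radius below one. As an eigenvalue of $B$, it is at most $\|B\|_\infty\le\frac{1+\gamma^2}{1-\gamma^2}\le H$. Equation (3) gives
$$f_\theta(X')-f_\theta(X)=(\det B)\,n^\top(X'-X)v\le H\,G(\pi,\xi).$$
Appendix D then applies with $\delta=\epsilon/(5H)$, which gives the stated $T$.

Suppose $\Xi$ is weakly s-rectangular, and let $X^*$ maximize all coordinates of $X''v$ over $X''\in K$. Since $(X^*-X)v\ge0$, $n'\le H\mathbf 1$ and $n\ge\rho_{\min}\mathbf 1$,
$$f_\theta(X')-f_\theta(X)\le n'^\top(X^*-X)v\le H\,G(\pi,\xi)/\rho_{\min}.\qquad\square$$

## H. Proof of Theorem 3

Each of the three properties holds for $\Xi$ exactly when it holds for $\operatorname{conv}\Xi$. So assume $\Xi$ is a polytope. Sufficiency follows from Proposition 3 and Corollary 1. For necessity, let $\Xi$ be tame.

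**Step 1: A fixed $\sigma$.** Suppose that, for some $v_0$, no $X\in K$ maximizes all coordinates of $Xv_0$. We show that all differences in $K$ have rank at most one.

The piecewise linear function $h(\cdot,v_0)$ is not linear on the positive orthant. Otherwise its gradient would equal $Xv_0$ for $X\in N(\mathbf 1,v_0)$ and would dominate every $X'v_0$. So it is nondifferentiable on a nonempty relatively open subset $\mathcal W$ of some hyperplane $u^\perp$, with $\mathcal W$ inside the positive orthant.

Fix $n\in\mathcal W$ and consider the polytope $Y_n=\{X^\top n:X\in K\}$. The face $N(n,v_0)$ contains $X_1,X_2$ with $X_1v_0\ne X_2v_0$. By Lemma 2(2), $X^\top n$ takes a single value $y_0$ on this face, so $y_0$ is a vertex of $Y_n$. The same lemma gives the following fact.

> If $v$ exposes an edge of $Y_n$ through $y_0$, then $Xv$ is constant on $N(n,v)$, and this face contains $X_1$ and $X_2$.

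There are three cases.

- **$\dim Y_n\ge2$ for some $n\in\mathcal W$.** Then $y_0$ lies on two edges with nonparallel directions $d_1,d_2$. The vectors exposing these edges span $d_1^\perp$ and $d_2^\perp$, respectively. Hence $X_1-X_2$ vanishes on $d_1^\perp+d_2^\perp=\mathbb R^m$, a contradiction.
- **$\dim Y_n=1$ for some $n\in\mathcal W$.** Let $\nu$ be the direction of $Y_n$. Every $v\perp\nu$ exposes all of $Y_n$, so $N(n,v)=K$. All differences in $K$ vanish on $\nu^\perp$ and have rank at most one.
- **$\dim Y_n=0$ for all $n\in\mathcal W$.** The transposes of all differences in $K$ vanish on $\operatorname{span}\mathcal W=u^\perp$. They again have rank at most one.

**Step 2: All $\sigma$.** Let $\mathcal L=\operatorname{span}(\Xi-\Xi)$. By convexity, each $D\in\mathcal L$ is a multiple of a difference in $\Xi$.

Suppose $\operatorname{rank}D_\sigma\ge2$ for some $D\in\mathcal L$ and some $\sigma$. A $2\times2$ minor is polynomial in $\sigma$, so the same holds for a dense set of rules $\sigma$. By Step 1, simultaneous maximizers exist for these rules and every $v$. By compactness of $\Xi$, they exist for all rules. Thus $\Xi$ is weakly s-rectangular.

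Otherwise, $\operatorname{rank}D_\sigma\le1$ for all $D$ and $\sigma$. If the rows of at most one state vary over $\Xi$, then $\Xi$ is weakly s-rectangular. If not, a dense set of $D\in\mathcal L$ has nonzero rows at two different states. Deterministic rules $\sigma$ show that any two rows at different states are parallel. Hence all rows of such a $D$ are parallel. By continuity, $\Xi$ has rank one. □

## I. Proof of Corollary 2

An s-rectangular polytope is weakly s-rectangular, so it is tame. For the converse, apply Theorem 3.

If $\Xi$ has rank one, each $D\in\mathcal L$ has at most one nonzero row, because distinct rows have disjoint supports. By linearity this is always the same row, so $\Xi$ is s-rectangular.

If $\Xi$ is weakly s-rectangular, take $\sigma$ uniform. Given weights $q(s,i,z)$, set $v(z)=q(s,i,z)$ for the pair $(s,i)$ that can produce $z$, and $v(z)=0$ if no pair can. A simultaneous maximizer gives
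$$\max_{\xi\in\Xi}\langle q,\xi\rangle=\sum_{s\in\mathcal U}\max_{\xi\in\Xi}\langle q_s,\xi_s\rangle .$$
Thus $\Xi$ and the product of its statewise projections have the same support function. Both sets are compact and convex, so they are equal. □
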